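# A Sharp Lower Bound for the Posterior of the Error Density in Sparse Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** For sparse linear regression with an unknown symmetric error density, Lee, Chae and Lin (2020) combined a spike-and-slab prior with a Dirichlet process mixture. They showed that the posterior of the error density contracts at the rate $r_n=\sqrt{s_0\log p/n}$ when this term dominates the nonparametric rate. We show by an example that this bound cannot be improved for their posterior, although it is polynomially slower than the minimax rate. For every $\beta>1$, the example has a fixed $\beta$-smooth error density and a Gaussian design whose covariance eigenvalues are bounded away from zero. It requires a flat Laplace slab, a dimension $p$ that is at least a large power of $n$, and $r_n=n^{-\delta+o(1)}$, where $0<\delta<1/(2\beta+1)$ for the optimally tuned bandwidth prior. We also prove that the minimax Hellinger rate over Gaussian designs, for $\beta>1$, $p\ge n\vee s_0^3$ and $r_n\to0$, is $n^{-\beta/(2\beta+1)}+r_n^{\beta\wedge2}$, up to a logarithmic factor in the first term. For $\beta\ge2$, the posterior error in the example is therefore of the order of the square root of the minimax error.

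## 1 Introduction

This paper concerns the estimation of the error density $\eta$ in the model
$$Y=X\theta+\epsilon,\qquad \epsilon_1,\dots,\epsilon_n\overset{i.i.d.}{\sim}\eta. \tag{1}$$
Here $X$ is an $n\times p$ matrix with $p\ge n$, the true coefficient $\theta_0$ has $s_0$ nonzero entries, and the true density $\eta_0$ is symmetric.

Castillo, Schmidt-Hieber and van der Vaart (2015) developed the frequentist theory of spike-and-slab priors for (1) with normal errors. Chae, Lin and Dunson (2019) added a symmetrized Dirichlet process (DP) mixture prior for $\eta$. Lee, Chae and Lin (2020), henceforth LCL, extended the theory to locally $\beta$-Hölder densities, building on Shen, Tokdar and Ghosal (2013). When $s_0$ is large, both papers obtain the Hellinger rate
$$r_n=\sqrt{s_0\log p/n}$$
for $\eta$. They deduce it from a rate for the pair $(\theta,\eta)$, for which it is nearly optimal. Chae et al. argue informally that the uncertainty in $\theta$ must slow down the posterior of $\eta$, but neither paper gives a lower bound.

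There is a reason to expect a better rate. Shifting a smooth density by a symmetric random amount of size $r_n$ changes it only by $r_n^2$. One might therefore guess that the rate $r_n$ for $\eta$ is an artifact of the proof. We show that a better rate is attainable, but that the posterior can fail to attain it.

Theorem 3.1 constructs, for every $\beta>1$, an example in which the posterior stays at distance of order $r_n$ from $\eta_0$. The example needs a flat slab, a large $p$, and a sparsity level above a power of $n$ determined by $\beta$ and the prior. Its lower bound matches the upper bound of LCL up to a constant. Theorem 3.3 shows that, in the same regime, the minimax rate over Gaussian designs is $r_n^{\beta\wedge2}$. For instance, if $\beta=2$, $s_0\asymp n^{2/3}$ and $p$ is a large power of $n$, the optimally tuned posterior converges in the example at the rate $n^{-1/6}$, while $n^{-1/3}$ is attainable, ignoring logarithms.

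The closest negative results that we know concern the error variance. Finocchio and Schmidt-Hieber (2020) prove inconsistency of its posterior in a Gaussian sequence model with i.i.d. priors on the means. Wakayama (2026) shows that shrinkage priors can attain the oracle risk and still give inefficient inference on it. The loss found here has a different source. The posterior averages over many nearly equivalent supports, and this forces it to solve an ill-posed deconvolution problem.

On the frequentist side, Efromovich (2005) showed that residuals can be as good as the true errors for density estimation in low-dimensional nonparametric regression. In sparse models, sample splitting was used for the error variance by Fan, Guo and Hao (2012) and for the error density by Zou and Cui (2020), and our minimax estimator follows this idea. Our minimax lower bound adapts the device of hiding a sparse signal in the noise, used for normal errors by Ingster, Tsybakov and Verzelen (2010) and Verzelen and Gassiat (2018).

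The main technical difficulty is precision. The usual prior mass arguments for posterior lower bounds, as in Castillo (2008), determine the log marginal likelihood only up to $O(s_0\log p)$. The effect that we need is polynomially smaller. We reach this precision with two classical tools. One is a second moment computation over supports, as in the high-temperature phase of the random energy model (Derrida, 1981). The other is the exact frequentist property of flat priors in location models (Pitman, 1939).

Section 2 describes the setting, Section 3 states the results, and Section 4 discusses their limits. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notations

Let $\gamma_v$ be the centered normal density with variance $v$, with $\gamma_0$ the point mass at zero. For a function $f$ on $\mathbb R$, put $f^{\otimes n}(y)=\prod_i f(y_i)$ and $\mathcal F_\omega f=\int\cos(\omega y)f(y)\,dy$. We use $d_V(f,g)=\int|f-g|$ and $d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. For densities,
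$$|\mathcal F_\omega f-\mathcal F_\omega g|\le d_V(f,g)\le2d_H(f,g). \tag{2}$$
The Euclidean norm is $\|\cdot\|$, the support of $\theta$ is $S_\theta$, and $[s]=\{1,\dots,s\}$. The data are $D_n=(X,Y)$.

### 2.2 Prior

We use the product prior $\Pi=\Pi_\Theta\times\Pi_{\mathcal H}$ of LCL. Under $\Pi_\Theta$, a model size is drawn from $\pi_p$, the support is uniform given its size, and the nonzero coefficients are i.i.d. with density $(\lambda/2)e^{-\lambda|x|}$. Under $\Pi_{\mathcal H}$, we have $\eta=\bar F*\gamma_{\sigma^2}$, where $\bar F$ is the symmetrization of $F\sim DP(\alpha)$ and, independently, $\sigma^2\sim G$. We assume the following, with positive constants not depending on $n$.

- **(P1)** $A_1p^{-A_3}\le\pi_p(k)/\pi_p(k-1)\le A_2p^{-A_4}$ for $1\le k\le p$.
- **(P2)** $\sqrt n/p\le\lambda\le\sqrt n/(s_0\sqrt{\log p})$.
- **(P3)** The mass $\alpha(\mathbb R)$ lies in $[1/A_5,A_5]$, and $\alpha$ has density at least $\exp\{-(\log n)^{A_5}\}$ on $[-10\sqrt{\log n},10\sqrt{\log n}]$. For $x\ge1$ and $0<t<1$,
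$$G\big(x<\sigma^{-2}<x(1+t)\big)\ge A_6t^{A_7}\exp(-A_8x^{\kappa/2}).$$

Put $\kappa^*=\kappa\vee1$.

**Remark.** Condition (P2) is the small $\lambda$ regime. It contains every $\lambda$ allowed in the Bernstein–von Mises theorem of LCL. Condition (P3) holds for the choices that they suggest: a truncated normal base measure of fixed mass, and an inverse gamma prior on $\sigma^\kappa$. Their rates are best when $\kappa^*=1$.

### 2.3 True Parameter Class

We use a uniform version of conditions (D1)–(D4) of LCL. Fix $\beta>1$, $\tau\in(0,2]$ and $\upsilon\in(0,\beta]$. Let $\mathcal H_\beta(R)$ be the set of densities $\eta$ with $k_1=\lfloor\beta\rfloor$ derivatives that satisfy the following for some function $L$.

- **(D1)** $|\eta^{(k_1)}(x+y)-\eta^{(k_1)}(x)|\le L(x)e^{Ry^2}|y|^{\beta-k_1}$ for all $x,y$.
- **(D2)** $\eta(x)\le\exp(-|x|^\tau/R)$ for $|x|>R$.
- **(D3)** $\int\Lambda^{2\beta+\upsilon}\eta\le R$, where $\Lambda=1\vee(L/\eta)^{1/\beta}\vee\max_{1\le k\le k_1}|\eta^{(k)}/\eta|^{1/k}$.
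- **(D4)** $\eta$ is positive and symmetric.

### 2.4 Design Matrix

The rows of $X$ are i.i.d. $N_p(0,\Sigma)$ and independent of $\epsilon$. Probabilities and expectations include the randomness of $X$.

In our example, $\Sigma_{jj}\le2$ and the smallest eigenvalue of $\Sigma$ is bounded away from zero. With probability tending to one, $\max_{i,j}|x_{ij}|\le4\sqrt{\log p}$, and the restricted eigenvalue of any given order $k=o(n/\log p)$ is bounded away from zero. The latter follows from (G1) in Appendix D and a union bound. Conditioning on $X$ therefore also yields examples with deterministic designs that satisfy the design conditions of LCL.

## 3 Main Results

### 3.1 A Lower Bound for the Posterior Convergence Rate

Let $\bar\eta_n=\int\eta\,d\Pi(\eta\mid D_n)$ be the posterior mean.

**Theorem 3.1.** *Let $\beta>1$ and $0<\delta<1/(2\beta+\kappa^*)$. There are positive constants $R,K_0,c_*,\zeta$ and a density $\eta_0\in\mathcal H_\beta(R)$, none depending on $n$, with the following property. Suppose that (P1)–(P3) hold, that $r_n=n^{-\delta+o(1)}$, and that $p\ge n^{K_0}$ is a multiple of $s_0$. Then there are a covariance matrix $\Sigma\succeq c_*I$ with $\Sigma_{jj}\le2$ and an $s_0$-sparse vector $\theta_0$ with $\lambda\|\theta_0\|_1=O(1)$ such that, with probability tending to one,*
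$$\Pi\big(d_V(\eta,\eta_0)\le c_*r_n\mid D_n\big)\le e^{-n^\zeta}\qquad\text{and}\qquad d_V(\bar\eta_n,\eta_0)>c_*r_n .$$

The density $\eta_0$ has Gaussian tails and a sub-Gaussian score, so heavy tails play no role.

We next recall the upper bound, which is Corollary 3.3 in the arXiv version of LCL. It assumes their prior conditions (2)–(8), which include tail bounds on $\alpha$ and $G$ and hold for the choices in the remark above. It also assumes $\max|x_{ij}|\lesssim\sqrt{\log p}$, $\lambda\|\theta_0\|_1=O(s_0\log p)$ and $s_n\log p=o(n)$, where $s_n\asymp s_0\vee n^{\kappa^*/(2\beta+\kappa^*)}(\log n)^{C}$. The conclusion, for $\eta_0\in\mathcal H_\beta(R)$, is that the expected posterior mass of $\{d_H(\eta,\eta_0)>K_{\rm eta}\sqrt{s_n\log p/n}\}$ tends to zero for some constant $K_{\rm eta}$.

**Corollary 3.2 (Exact rate).** *In Theorem 3.1, suppose also that $\log p=n^{o(1)}$ and that the prior satisfies conditions (2)–(8) of LCL. Then*
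$$\mathbb E\,\Pi\big(c_*r_n/2<d_H(\eta,\eta_0)\le Kr_n\mid D_n\big)\to1$$
*for some constant $K$.*

The idea of the example is as follows. Each true covariate belongs to a large group of correlated covariates. The other members, which we call decoys, carry more independent noise than the true one. There are so many decoys that their total posterior weight exceeds that of the true covariate.

Averaging the likelihood over the choice of decoys replaces $\eta$ by $\eta*\gamma_v$, where $v\asymp r_n^2$. The data contain only the smaller amount $v_0<v$ of such noise. The posterior thus tries to solve
$$\eta*\gamma_v\approx\eta_0*\gamma_{v_0},$$
which multiplies the Fourier transform of $\eta_0$ at frequency $\omega$ by $e^{\omega^2(v-v_0)/2}$. At $\omega\asymp\sqrt{\log n}/r_n$, an oscillation of size about $\omega^{-\beta}$ is inflated to size $r_n$.

**Remark.** The proof uses $\Pi_{\mathcal H}$ only through the lower bound on prior mass in Lemma D.5. Theorem 3.1 holds for every prior on densities that satisfies this bound.

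### 3.2 The Minimax Rate

**Theorem 3.3.** *Let $\beta>1$, $p\ge n$ and $r_n\to0$. In both statements, the supremum is over $\theta_0$ with at most $s_0$ nonzero entries and $\eta_0\in\mathcal H_\beta(R)$.*

*(i) There is an estimator $\hat\eta$, which uses $s_0$, $\beta$ and $\tau$ but not $\Sigma$, such that uniformly over all covariance matrices $\Sigma$,*
$$\sup\big\{\mathbb E\,d_H^2(\hat\eta,\eta_0)\big\}^{1/2}\lesssim\Big\{\frac{(\log n)^{1/\tau}}n\Big\}^{\beta/(2\beta+1)}+r_n^{\beta\wedge2}.$$

*(ii) If $\Sigma=I$, $p\ge s_0^3$ and $R$ is large enough, then*
$$\inf_{\hat\eta}\sup\big\{\mathbb E\,d_H^2(\hat\eta,\eta_0)\big\}^{1/2}\gtrsim n^{-\beta/(2\beta+1)}+r_n^{\beta\wedge2}.$$

Throughout the range of Theorem 3.1 the second term dominates, so the minimax rate over Gaussian designs is exactly $r_n^{\beta\wedge2}$. Part (i) applies in particular to the $(\Sigma,\theta_0,\eta_0)$ of that theorem. The posterior is thus beaten by a power of $n$ on the example itself.

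## 4 Discussion

In the regime of Theorem 3.1, no refinement of the analysis can improve the rate of LCL for the error density under their assumptions. A different estimator improves it to $r_n^{\beta\wedge2}$, and no estimator does better uniformly over Gaussian designs. For $1<\beta\le2$ and $\kappa^*=1$, the example covers every exponent $\delta$ for which the sparsity term strictly dominates the minimax rate.

We have not determined the worst-case posterior rate when $1/(2\beta+\kappa^*)\le\delta<\beta/(2\beta+\kappa^*)$, when $p$ is close to $n$, or when $\lambda$ is large. The example uses correlated covariates and coefficients of order $\sqrt{\log p/n}$, so it does not conflict with results proved under the beta-min condition of LCL. Finally, the estimator in Theorem 3.3 is neither adaptive nor computationally efficient. It would be useful to find a prior that attains its rate.

## A Notation for Proofs

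Write $s=s_0$ and $r=r_n$. All statements hold for sufficiently large $n$. In Appendices A and B, the constants $c,C>0$ do not depend on the constants $B,\rho,K_0$ introduced below.

**The example.** Choose $\beta_1>\beta$ and $\vartheta\in(0,1/2)$ such that
$$\delta\Big\{2\beta_1+\frac{2(\beta_1-1)\vartheta}{1-\vartheta}+\kappa^*\Big\}<1. \tag{3}$$
Then choose, in this order, a large $B\ge1$ depending on $A_3$, a $\rho\in(0,1)$ for which $\rho^2B$ is small, and a large $K_0$. Let
$$\eta_0(y)=c_0\gamma_1(y)\Big\{1+\frac14\sum_{k\ge1}2^{-k\beta_1}\cos(2^ky)\Big\},$$
where $c_0\in[4/5,1]$ is the normalizing constant. By Lemma D.3, $\eta_0\in\mathcal H_\beta(R)$ for some $R$.

Put $m=p/s$, and index the columns of $X$ by $(g,j)$ with $g\in[s]$ and $0\le j<m$. Let $V_g$ and $W_{g,j}$ be independent standard normal vectors in $\mathbb R^n$, and set
$$X_{g,j}=V_g+\rho_jW_{g,j},\qquad\rho_0=\sqrt\vartheta\rho,\qquad\rho_j=\rho\quad(j\ge1).$$
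Then $\Sigma\succeq\rho_0^2I$ and $\Sigma_{jj}\le2$. The columns with $j\ge1$ are the decoys. The vector $\theta_0$ equals $b$ at each index $(g,0)$ and is zero elsewhere.

To define $b$, let $\omega$ be the power of two in $(\omega_*/2,\omega_*]$, where
$$\omega_*^2=\frac{(\beta_1-1)\delta\log n}{(1-\vartheta)\rho^2Br^2}.$$
Define $v$, $v_0$, $w$, $b$ and $a$ by
$$v_0=\vartheta v,\qquad w=v-v_0,\qquad\omega^{-\beta_1}e^{\omega^2w/2}=\rho r,\qquad v=s\rho^2b^2,$$
$$a=\omega^{-\beta_1}e^{-\omega^2v_0/2}=\rho re^{-\omega^2v/2}. \tag{4}$$
We have $\omega=n^{\delta+o(1)}$ and $\log(\rho r\omega^{\beta_1})\sim(\beta_1-1)\delta\log n$. Hence $v\sim2\rho^2Br^2(\omega_*/\omega)^2$. Together with (3), this gives, for some $\zeta>0$,
$$B\log p\le nb^2\le9B\log p,\qquad\omega^2v\asymp\log n,\qquad a\le rn^{-\zeta},\qquad na^2\ge\omega^{\kappa^*}n^{2\zeta}. \tag{5}$$
In particular, $\lambda\|\theta_0\|_1=\lambda sb\le3\sqrt B$. Also,
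$$\omega^2(s+\log n)/n\le C/(\rho^2BK_0)+o(1), \tag{6}$$
which is as small as we wish when $K_0$ is large.

**Deconvolution.** For $u>-1$, the function
$$\gamma_{1+u}(y)\exp\Big\{-\frac{z^2u}{2(1+u)}\Big\}\cos\frac{zy}{1+u}$$
has Fourier transform
$$x\mapsto\tfrac12e^{-ux^2/2}\big\{e^{-(x-z)^2/2}+e^{-(x+z)^2/2}\big\}. \tag{7}$$
Put $\eta_1=\eta_0*\gamma_{v_0}$. By (7),
$$\mathcal F_\omega\eta_1\ge a/10,\qquad0\le\mathcal F_\omega\eta_0\le C\omega^{-\beta_1}=o(r). \tag{8}$$
Define $h_u=\bar c_n\gamma_{1+u}H_u$, where $\bar c_n$ makes $\int h_0=1$ and
$$H_u(y)=1+\frac14\sum_{2\le2^k\le\omega}c_k(u)\cos\frac{2^ky}{1+u},\qquad c_k(u)=2^{-k\beta_1}\exp\Big\{-\frac{4^ku}{2(1+u)}\Big\}.$$
By (7), $\int h_u=1$ and $h_u*\gamma_{u'}=h_{u+u'}$ for $u'\ge0$. Negative values of $u$ correspond to deconvolution. Put $\ell=3\sqrt{\log n}$.

**The reduced model.** Let $V=(V_1,\dots,V_s)$ and $\tilde\epsilon=Y-bV\mathbf 1$. The vector $\tilde\epsilon$ has density $\eta_1^{\otimes n}$ and is independent of $V$. Thus $Y$ has conditional density $f_0(y)=\eta_1^{\otimes n}(y-bV\mathbf 1)$ given $V$. The vectors $W_{g,j}$ with $j\ge1$ are independent of $(Y,V)$.

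For $y\in\mathbb R^n$ and nonempty $A\subseteq[s]$, put
$$\hat t(y)=(V^TV)^{-1}V^Ty,\qquad y^\perp=y-V\hat t(y),\qquad U_A(y)=|A|^{-1/2}\sum_{g\in A}\hat t_g(y).$$
Let $\hat t^{(1)}(y)$ be the least squares estimator from the first $n_1=\lfloor n/2\rfloor$ rows, and let
$$\Psi(y)=\frac1{n-n_1}\sum_{i>n_1}\cos\big\{\omega\big(y-V\hat t^{(1)}(y)\big)_i\big\}.$$
Both $y^\perp$ and $\Psi(y)$ are invariant under $y\mapsto y+Vt$. Suppose that $\mathbf e\sim f^{\otimes n}$ is independent of $V$. Given the first $n_1$ rows of $(\mathbf e,V)$, the summands of $\Psi(\mathbf e)$ are i.i.d. in $[-1,1]$, with mean
$$\mathcal F_\omega f\cdot\exp\{-\omega^2\|\hat t^{(1)}(\mathbf e)\|^2/2\}. \tag{9}$$

For $Z\subseteq[s]$ and $F\ge0$ on $\mathbb R^n$, define
$$M_Z[F](y)=\int_{\mathbb R^{Z^c}}F(y-V_{Z^c}t)\,dt,\qquad M_{[s]}[F]=F.$$
Put $M=M_\emptyset[f_0](Y)=\int\eta_1^{\otimes n}(Y-Vt)\,dt$. Finally, let
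$$\mu_k=\pi_p(k)\Big/\binom pk,\qquad\Omega=\mu_sm^s(\lambda/2)^s,\qquad\mathcal D=\int\eta^{\otimes n}(Y-X\theta)\,d\Pi(\theta,\eta).$$

## B Proofs for the Posterior Lower Bound

We compare both the denominator and the numerator of the posterior with $\Omega M$. The auxiliary lemmas are proved in Appendix D.

**Lemma B.1.** *With probability tending to one, $\mathcal D\ge\Omega M\exp\{-o(na^2)\}$, where the $o(na^2)$ term is deterministic.*

**Proof.** *Step 1: typical coefficients.* Given $(Y,V)$, draw $t\in\mathbb R^s$ from the density $\pi(t)=\eta_1^{\otimes n}(Y-Vt)/M$, and put $\mathbf e=Y-Vt$. Apply Lemma D.2 with $Z=\emptyset$ and with $F$ equal to $\eta_1^{\otimes n}$ times an indicator. It shows that $\mathbf e$ has density $\eta_1^{\otimes n}$ and is independent of $V$.

Let $\chi=\int\eta_1^2/h_{v_0}$, which is $1+o(a^2)$ by Lemma D.4. Let $\mathcal T=\mathcal T(Y,V)$ be the set of $t$ such that

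1. $\|\mathbf e\|_\infty\le\ell$ and $\|\mathbf e\|^2\le4n$;
2. $b/2\le t_g\le2b$ for all $g$;
3. $\rho^2\|t\|^2\le v+\omega^{-2}$;
4. $h_{v_0}^{\otimes n}(\mathbf e)\ge\eta_1^{\otimes n}(\mathbf e)/(n\chi^n)$.

Each property holds with probability tending to one. The first follows from $\eta_1\le(5/4)\gamma_{1+v_0}$, and it also holds for $\tilde\epsilon$. The second follows from $t-b\mathbf 1=\hat t(\tilde\epsilon)-\hat t(\mathbf e)$, Lemma D.1, (5) and a union bound. For the third, Lemma D.1 gives
$$\rho^2\|t\|^2-v=\rho^2\|t-b\mathbf 1\|^2+2\rho^2b\sqrt s\,\{U_{[s]}(\tilde\epsilon)-U_{[s]}(\mathbf e)\}\le C\frac{s+\log n}n+O_P\Big(\frac r{\sqrt n}\Big).$$
This is at most $\omega^{-2}$ with probability tending to one, by (6) and $\omega^2r/\sqrt n\to0$. The fourth is Markov's inequality. Hence $\pi(\mathcal T)\to1$ in probability.

*Step 2: restricting the prior.* For $t\in\mathcal T$, put $u(t)=v_0-\rho^2\|t\|^2\in[-w-\omega^{-2},v_0]$ and $k_t=h_{u(t)}I_{[-2\ell,2\ell]}$. For $J\in\{1,\dots,m-1\}^s$, put $\xi_J=\rho\sum_gt_gW_{g,J_g}$, and define
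$$Q(t)=(m-1)^{-s}\sum_Jk_t^{\otimes n}(\mathbf e-\xi_J).$$
Restrict the integral $\mathcal D$ to supports consisting of one decoy from each group, to coefficients $t\in\mathcal T$, and to densities $\eta\ge(1-1/n)k_t$. By Lemma D.5 and (5),
$$\mathcal D\ge\Omega\Big(1-\frac1m\Big)^se^{-2\lambda sb}\Big(1-\frac1n\Big)^ne^{-\omega^{\kappa^*}n^{o(1)}}\int_{\mathcal T}Q\ \ge\ \Omega e^{-o(na^2)}\int_{\mathcal T}Q. \tag{10}$$

*Step 3: averaging over decoys.* Let $\mathbb E_W$ denote expectation given $(Y,V)$, and fix $t\in\mathcal T$. Each coordinate of $\xi_J$ is distributed as $\xi\sim N(0,\rho^2\|t\|^2)$, and $\rho^2\|t\|^2\le4v$. The event $|\xi|>1/\ell$ has probability smaller than every power of $1/n$. The function $h_{u(t)}$ is bounded, while $h_{v_0}(y)\ge n^{-5}$ for $|y|\le\ell$. Since $\mathbb E\,h_{u(t)}(y-\xi)=h_{v_0}(y)$, we obtain
$$\mathbb E\,k_t(y-\xi)\ge(1-1/n)h_{v_0}(y),\qquad|y|\le\ell. \tag{11}$$

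For $|y|\le\ell$ and $|x|\le1/\ell$, we have
$$\frac{\gamma_{1+u(t)}(y-x)}{\gamma_{1+u(t)}(y)}=1+O\big((1+|y|)|x|\big),\qquad\frac{\gamma_{1+u(t)}(y)}{\gamma_{1+v_0}(y)}=1+o(1).$$
Lemma D.4 then gives $|k_t(y-x)-k_t(y)|\le Ch_{v_0}(y)\{(1+|y|)|x|+\sqrt v\}$. Therefore
$$\operatorname{Var}k_t(y-\xi)\le Cv(1+y^2)h_{v_0}(y)^2,\qquad|y|\le\ell. \tag{12}$$

Suppose that $J$ and $J'$ agree in $O$ coordinates. By property 2, corresponding entries of $\xi_J$ and $\xi_{J'}$ have correlation $q\in[0,16O/s]$. By (G2), (11), (12) and property 1,
$$\frac{\mathbb E_W\{k_t^{\otimes n}(\mathbf e-\xi_J)k_t^{\otimes n}(\mathbf e-\xi_{J'})\}}{\{\mathbb E_WQ(t)\}^2}\le\prod_i\{1+Cqv(1+e_i^2)\}\le e^{C\rho^2nb^2O}\le p^{O/8}.$$
The last step holds because $\rho^2B$ is small. For independent uniform $J$ and $J'$, the overlap $O$ is binomial with parameters $s$ and $1/(m-1)$. Hence, uniformly in $t\in\mathcal T$,
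$$\frac{\operatorname{Var}_WQ(t)}{\{\mathbb E_WQ(t)\}^2}\le\Big(1+\frac{p^{1/8}}{m-1}\Big)^s-1=o(1).$$

By Minkowski's inequality, the conditional standard deviation of $\int_{\mathcal T}Q$ is $o(1)$ times its conditional mean. By (11) and property 4, this mean is at least $M\pi(\mathcal T)/(4n\chi^n)$. Chebyshev's inequality and (10) complete the proof. ∎

The true columns are not independent of $Y$ given $V$, and we handle this by a change of measure. Let $\bar{\mathbb P}$ be the law under which $(Y,V)$ keeps its distribution and all the $W_{g,j}$ are independent standard normal vectors, independent of $(Y,V)$. For $T\subseteq[s]$, put $u_T=|T|\rho_0^2b^2\le v_0$ and
$$\Gamma_T=\frac{(\eta_0*\gamma_{v_0-u_T})^{\otimes n}\big(\tilde\epsilon-b\rho_0\sum_{g\in T}W_{g,0}\big)}{\eta_1^{\otimes n}(\tilde\epsilon)}.$$
This is the density of $\mathbb P$ with respect to $\bar{\mathbb P}$ on the $\sigma$-field generated by $Y$, $V$, the decoys and $(W_{g,0})_{g\in T}$.

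Put $d_*=na^2/\log p=sa^2/r^2$. Define the following events.

- $E_1$: $\|Y^\perp\|^2\le4n$; $\Psi(Y)\ge a/40$; $|U_A(\tilde\epsilon)|\le b\sqrt{|A|}/2$ for all nonempty $A$; and $|U_A(\tilde\epsilon)|\le\sqrt{ar}$ whenever $s-|A|\le d_*$.
- $E_2$: $M_Z[f_0](Y)\le p^{|Z|}M$ for all $Z\subseteq[s]$.
- $E_3$: $\Gamma_T\le p^{|T|/4}$ for all $T\subseteq[s]$.

The first two events depend only on $(Y,V)$. Let $E=E_1\cap E_2\cap E_3$.

**Lemma B.2.** $\mathbb P(E)\to1$.

**Proof.** With probability tending to one, $\|Y^\perp\|^2\le\|\tilde\epsilon\|^2\le4n$. By Lemma D.1 and (6), we also have $\omega^2\|\hat t^{(1)}(\tilde\epsilon)\|^2\le1$ with probability tending to one. By (8) and (9), the conditional mean of $\Psi(Y)=\Psi(\tilde\epsilon)$ is then at least $a/20$. Since $na^2\to\infty$, Hoeffding's inequality gives the condition on $\Psi$.

There are at most $(s+1)^{d_*}\le e^{na^2}$ sets with $s-|A|\le d_*$. By Lemma D.1, the conditions on the $U_A$ fail with probability at most
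$$2\{(1+p^{-cB})^s-1\}+2e^{na^2-cnar}+C2^se^{-cn}+o(1)=o(1).$$

For $E_2$, fix $Z\ne\emptyset$ and put $f_t=f_0(\cdot-V_Zt)$ for $t\in\mathbb R^Z$. Then $M=\int M_Z[f_t](Y)\,dt$. Let $\operatorname{avg}$ denote the average over $t\in[0,1/n]^Z$. The inequalities of Jensen and Cauchy–Schwarz give, at the point $Y$,
$$\frac{M_Z[f_0]}M\le n^{|Z|}\operatorname{avg}\frac{M_Z[f_0]}{M_Z[f_t]}\le n^{|Z|}\operatorname{avg}\frac{M_Z[f_0^2/f_t]}{M_Z[f_0]}.$$
By Lemmas D.2 and D.3, the last ratio has expectation $\mathbb E\int f_0^2/f_t\le\mathbb E\,e^{C\|V_Zt\|^2}$. This is bounded, because $\|t\|^2\le1/n$. Markov's inequality gives $\mathbb P(E_2^c)\le C\{(1+n/p)^s-1\}\to0$.

For $E_3$, Lemma D.3 gives $\mathbb E\,\Gamma_T\le(1+Cu_T)^n\le p^{|T|/8}$, since $\rho^2B$ is small. Hence $\mathbb P(E_3^c)\le(1+p^{-1/8})^s-1\to0$. ∎

For $\theta\in\mathbb R^p$, put $t_g(\theta)=\sum_j\theta_{g,j}$ and $v(\theta)=\sum_{g,j}\rho_j^2\theta_{g,j}^2$. Define
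$$\Theta_n=\{0\}\cup\{\theta:|S_\theta|\le n,\ e^{-2n}\le v(\theta)\le e^{2n}\},\qquad\mathcal B=\{\eta:\mathcal F_\omega\eta\le\rho r/240\}.$$

**Lemma B.3.** *Let $\mathcal N=\int_{\Theta_n\times\mathcal B}\eta^{\otimes n}(Y-X\theta)\,d\Pi$. For some constant $c'>0$,*
$$\mathbb E\{I_E\,\mathcal N/(\Omega M)\}\le e^{-c'na^2}.$$

**Proof.** Write $\mathcal N=\sum_{|S|\le n}\mathcal N_S$, according to the support of $\theta$. For a given $S$, define three sets of groups:

- $Z$ consists of the groups that do not meet $S$;
- $T$ consists of the groups whose true column is in $S$;
- $I$ consists of the groups that meet $S$ in exactly one column, that column being a decoy.

Put $z=|Z|$ and $d=s-|I|$. Let $x=|S|-(s-z)\ge0$ be the number of surplus columns.

*Step 1: integrating out $W$.* The only true columns on which $\mathcal N_S$ depends are those in $T$. Hence
$$\mathbb E\{I_E\,\mathcal N_S/M\}\le p^{|T|/4}\,\bar{\mathbb E}\{I_{E_1\cap E_2}\,\mathcal N_S/M\}. \tag{13}$$
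Moreover,
$$\bar{\mathbb E}\{\eta^{\otimes n}(Y-X\theta)\mid Y,V\}=(\eta*\gamma_{v(\theta)})^{\otimes n}(Y-Vt(\theta)).$$
Choose a grid $\mathcal V$ of at most $5n^2$ points, including zero, such that every $\theta\in\Theta_n$ has a $v'\in\mathcal V$ with $v(\theta)\le v'\le(1+1/n)v(\theta)$. For this $v'$,
$$(\eta*\gamma_{v(\theta)})^{\otimes n}\le(1+1/n)^{n/2}(\eta*\gamma_{v'})^{\otimes n}\le2(\eta*\gamma_{v'})^{\otimes n}.$$

*Step 2: the residuals lie in a set of small probability.* Given $V$, let $\mathcal A(S,v')$ be the set of $\mathbf e\in\mathbb R^n$ with $\|\mathbf e^\perp\|^2\le4n$ that satisfy the following.

- (a) If $z>0$, then $U_Z(\mathbf e)\ge b\sqrt z/2$.
- (b) If $d\le d_*$ and $v'\ge v-\omega^{-2}$, then $\Psi(\mathbf e)\ge a/40$.
- (c) If $d\le d_*$ and $v'<v-\omega^{-2}$, then $U_I(\mathbf e)\ge\sqrt{ar}$.

Let $\theta\in\Theta_n$ have support $S$ and grid point $v'$, and write $t=t(\theta)$. We claim that $\mathbf e=Y-Vt$ lies in $\mathcal A(S,v')$ on $E_1$. The norm condition and (b) follow from invariance. Since $\hat t(\mathbf e)=\hat t(\tilde\epsilon)+b\mathbf 1-t$ and $t_Z=0$, condition (a) holds. In case (c),
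$$\frac{\rho^2}{|I|}\Big(\sum_{g\in I}t_g\Big)^2\le\rho^2\sum_{g\in I}t_g^2\le v(\theta)<s\rho^2b^2\Big(1-\frac1{\omega^2v}\Big).$$
Also $\sqrt{|I|}\ge\sqrt s(1-a^2/r^2)$. By (5) and $b\sqrt s\ge r$,
$$U_I(\mathbf e)\ge-\sqrt{ar}+b\sqrt s\Big(\frac1{2\omega^2v}-\frac{a^2}{r^2}\Big)\ge\sqrt{ar}.$$
This proves the claim.

Now let $\eta\in\mathcal B$, and let $\mathbf e\sim(\eta*\gamma_{v'})^{\otimes n}$ be independent of $V$. We bound the probability that $\mathbf e\in\mathcal A(S,v')$ in two ways.

First, by (a), Lemma D.1 and $s\log p=o(n)$, it is at most $Cp^{-cBz}$. For large $B$, this is at most $Cp^{-2(A_3+4)z}$.

Second, if $d\le d_*$, it is at most $Ce^{-cna^2}$. In case (c), this follows from Lemma D.1. In case (b), identity (4) gives
$$\mathcal F_\omega(\eta*\gamma_{v'})\le\frac{\rho r}{240}e^{-\omega^2v/2+1/2}\le\frac a{80},$$
and the bound follows from (9) and Hoeffding's inequality.

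Put $c_2=(A_4\wedge1)/4$. If $d\le d_*$, take the geometric mean of the two bounds. If $d>d_*$, use the first bound and $p^{c_2d}\ge e^{c_2na^2}$. In both cases, for some $c_3>0$,
$$\Pr\{\mathbf e\in\mathcal A(S,v')\}\le Cp^{-(A_3+4)z+c_2d}e^{-c_3na^2}. \tag{14}$$

*Step 3: integrating out the coefficients.* Let $F_{\eta,v'}=(\eta*\gamma_{v'})^{\otimes n}I_{\mathcal A(S,v')}$. Given $S$, the prior density of $(t_g(\theta))_{g\notin Z}$ is at most $(\lambda/2)^{s-z}$. By Steps 1 and 2, on $E_1\cap E_2$,
$$\frac{\bar{\mathbb E}(\mathcal N_S\mid Y,V)}M\le2\mu_{|S|}(\lambda/2)^{s-z}p^z\sum_{v'\in\mathcal V}\int_{\mathcal B}\frac{M_Z[F_{\eta,v'}](Y)}{M_Z[f_0](Y)}\,d\Pi_{\mathcal H}(\eta). \tag{15}$$
By Lemma D.2, the expectation of the ratio inside the integral is exactly the probability in (14).

Put $\nu=2A_2np^{-A_4}$. For $k<n$, condition (P1) gives $A_1p^{-A_3-1}\le\mu_{k+1}/\mu_k\le\nu/m$. Pass from $s$ down to $s-z$ and then up to $|S|$, and use $\lambda\ge\sqrt n/p$. This yields
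$$\mu_{|S|}(\lambda/2)^{s-z}\le\Omega\,m^{-|S|}\nu^xp^{(A_3+2)z}.$$
Combining this with (13)–(15),
$$\mathbb E\{I_E\,\mathcal N_S/(\Omega M)\}\le Cn^2e^{-c_3na^2}\cdot m^{-|S|}\nu^xp^{-z+|T|/4+c_2d}. \tag{16}$$

*Step 4: summing over supports.* The last factor of (16) is a product over groups, so its sum over all $S$ factorizes. For one group, the single decoys contribute $(m-1)/m$ in total. Every other configuration carries the factor $p^{c_2}$. Apart from this factor, the empty configuration contributes $p^{-1}$, and the true column alone contributes $p^{1/4}/m$. The configurations with $j\ge2$ columns contribute
$$\sum_{j\ge2}\Big\{\binom{m-1}j+p^{1/4}\binom{m-1}{j-1}\Big\}m^{-j}\nu^{j-1}\le4\nu.$$
The sum over $S$ is therefore at most
$$\big\{1+p^{c_2}(p^{-1}+p^{1/4}/m+4\nu)\big\}^s,$$
which tends to one for large $K_0$. Since $\log n=o(na^2)$, the lemma follows. ∎

**Proof of Theorem 3.1.** Let $E'$ be the intersection of $E$ with the event of Lemma B.1, so that $\mathbb P(E')\to1$. By Lemma B.3,
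$$\mathbb E\{I_{E'}\Pi(\Theta_n\times\mathcal B\mid D_n)\}\le e^{-c'na^2/2}.$$

It remains to treat $\Theta_n^c$. By (P1), $\Pi(|S_\theta|>n)\le e^{-n}$. Given a nonempty support of size at most $n$, the event $v(\theta)<e^{-2n}$ has prior probability at most $\lambda e^{-n}/\rho_0$. The event $v(\theta)>e^{2n}$ has prior probability at most $n\exp(-e^n/p)$. Since $\log p=o(n)$, we get $\Pi(\Theta_n^c)\le e^{-n/2}$.

Conditions (P1) and (P2) give $\Omega\ge e^{-O(s\log p)}$. On $E$, we have $M\ge p^{-s}f_0(Y)$ and
$$\eta_0^{\otimes n}(Y-X\theta_0)=\Gamma_{[s]}f_0(Y)\le p^{s/4}f_0(Y).$$
Thus $\mathcal D\ge e^{-o(n)}\eta_0^{\otimes n}(Y-X\theta_0)$ on $E'$. Fubini's theorem gives $\mathbb E\{I_{E'}\Pi(\Theta_n^c\mid D_n)\}\le e^{-n/3}$.

By Markov's inequality and (5), $\Pi(\mathcal B\mid D_n)\le e^{-n^\zeta}$ with probability tending to one. By (2) and (8), $\mathcal B$ contains $\{d_V(\eta,\eta_0)\le\rho r/500\}$. On the same event, linearity of $\mathcal F_\omega$ gives $\mathcal F_\omega\bar\eta_n\ge\rho r/250$, so $d_V(\bar\eta_n,\eta_0)>\rho r/500$. Take $c_*=\rho_0^2\wedge(\rho/500)$. ∎

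**Proof of Corollary 3.2.** The lower bound follows from Theorem 3.1 and (2). For the upper bound, note that $s_0=n^{1-2\delta+o(1)}$ and $1-2\delta>\kappa^*/(2\beta+\kappa^*)$. Hence $s_n\asymp s_0$. Apply the upper bound of LCL conditionally on $X$, on the event $\max|x_{ij}|\le4\sqrt{\log p}$. Its constant depends on the design only through this bound on the entries. ∎

## C Proofs for the Minimax Rate

In this appendix, constants may depend on $\beta$, $\tau$ and $R$. The symbols $v$, $b$, $m$ and $\omega$ are defined anew.

**Proof of Theorem 3.3(i).** Let $\hat\theta$ minimize the residual sum of squares of the first $n_1=\lfloor n/2\rfloor$ observations over $s$-sparse vectors. Put $\Delta=\hat\theta-\theta_0$ and $v=\Delta^T\Sigma\Delta$. Write $X^{(1)},\epsilon^{(1)}$ for the first half of the sample, and let $P_S$ be the projection onto the span of $X_S^{(1)}$.

Comparing $\hat\theta$ with $\theta_0$ gives
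$$\|X^{(1)}\Delta\|\le2\max_{|S|=2s}\|P_S\epsilon^{(1)}\|.$$
The span of $X_S^{(1)}$ is a uniformly distributed subspace of dimension at most $2s$, independent of $\epsilon^{(1)}$. By chi-square tail bounds, $\|P_S\epsilon^{(1)}\|^2\le Cr^2\|\epsilon^{(1)}\|^2$ outside an event of probability $p^{-3s}+e^{-cn}$. By (G1), applied after whitening on each $S$, we have $\|X^{(1)}\Delta\|^2\ge n_1v/2$ outside an event of probability $p^{2s}e^{-cn}$. By (D2) and Chebyshev's inequality, $\|\epsilon^{(1)}\|^2\le Cn$ outside an event of probability $C/n$. A union bound gives
$$\mathbb P(v>Cr^2)\le C/n. \tag{17}$$

Condition on the first half of the sample, and suppose that $v\le Cr^2$. The residuals $Y_i-x_i^T\hat\theta$ with $i>n_1$ are i.i.d. with density $\eta_0*\gamma_v$. Let $\tilde\eta$ be their kernel density estimator with bandwidth $h$. We use a bounded kernel $K$ on $[-1,1]$ whose integral is one and whose moments of orders $1,\dots,k_1$ vanish.

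Condition (D1) gives
$$\Big|\eta_0(x+y)-\sum_{k=0}^{k_1}\eta_0^{(k)}(x)\frac{y^k}{k!}\Big|\le L(x)e^{Ry^2}|y|^\beta.$$
Substitute $y=-hu-\xi$ with $\xi\sim N(0,v)$, and integrate against $K(u)$ and against $|K(u)|$. Put $\varepsilon=h^\beta+v^{(\beta\wedge2)/2}$ and $\bar h=h+\sqrt v$. Since $\mathbb E\xi=0$, we get, pointwise,
$$|\mathbb E\tilde\eta-\eta_0|\le C\eta_0\Lambda^\beta\varepsilon,\qquad\mathbb E|\tilde\eta|+nh\operatorname{Var}\tilde\eta\le C\eta_0\{1+(\bar h\Lambda)^\beta\}.$$

The quantity $(\sqrt{\tilde\eta_+}-\sqrt{\eta_0})^2$ is at most $(\tilde\eta-\eta_0)^2/\eta_0$ and also at most $|\tilde\eta|+\eta_0$. Use both bounds where $\bar h\Lambda\le1$, and the second elsewhere. Since $\bar h^\beta\le C\varepsilon$,
$$\mathbb E\big(\sqrt{\tilde\eta_+}-\sqrt{\eta_0}\big)^2\le C\min\{(nh)^{-1},\eta_0\}+C\eta_0\Lambda^{2\beta}\varepsilon^2.$$
By (D2) and (D3), the integral of the right side is at most $C(\log n)^{1/\tau}/(nh)+C\varepsilon^2$.

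Let $\hat\eta=\tilde\eta_+/\int\tilde\eta_+$. Normalization at most doubles the Hellinger distance to a density. Take $h=\{(\log n)^{1/\tau}/n\}^{1/(2\beta+1)}$, and use (17) with $d_H^2\le2$ to finish. ∎

**Proof of Theorem 3.3(ii).** The first term is the classical density estimation bound, obtained with $\theta_0=0$. Perturb $\gamma_1$ by smooth bumps of integral zero, width $h=n^{-1/(2\beta+1)}$ and height $ch^\beta$. Place them on disjoint subintervals of $[1,2]$, and reflect them about the origin. These densities lie in $\mathcal H_\beta(R)$. Each pair of bumps contributes an amount of order $h^{2\beta+1}$ to $d_H^2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives a squared risk of order at least $h^{2\beta}$.

For the second term, put $b^2=c_4\log p/n$ and $v=sb^2=c_4r^2$, with $c_4$ small. We choose $\eta$ and $\omega$ as follows.

- If $\beta\ge2$, let $\eta=\gamma_1$ and $\omega=1$.
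- If $1<\beta<2$, let $\omega=v^{-1/2}$ and $\eta(y)\propto\gamma_1(y)\{1+\frac12\omega^{-\beta}\cos(\omega y)\}$.

Put $f=\eta*\gamma_v$. By (7) and Lemma D.3, both $\eta$ and $f$ lie in $\mathcal H_\beta(R)$ for a fixed $R$. By (2) and (7),
$$2d_H(\eta,f)\ge(1-e^{-\omega^2v/2})\,\mathcal F_\omega\eta\ \gtrsim\ r^{\beta\wedge2}. \tag{18}$$

Let $P$ be the law of the data under $(0,f)$. Take $s$ disjoint groups of $m=\lfloor p/s\rfloor$ columns. For $J\in[m]^s$, let $\theta_J$ equal $b$ at position $J_g$ of group $g$, and zero elsewhere. Let $P_J$ be the law under $(\theta_J,\eta)$.

If $J$ and $J'$ agree in $O$ coordinates, then $\xi=x_i^T\theta_J$ and $\xi'=x_i^T\theta_{J'}$ have variance $v$ and correlation $O/s$. By (G2) and Lemma D.3,
$$\int\frac{dP_J\,dP_{J'}}{dP}=\Big\{\int\frac{\mathbb E\,\eta(y-\xi)\eta(y-\xi')}{f(y)}\,dy\Big\}^n\le\Big(1+\frac{CvO}s\Big)^n\le p^{O/6}.$$
The chi-square divergence of $m^{-s}\sum_JP_J$ from $P$ is therefore at most $(1+p^{1/6}/m)^s-1$. This tends to zero, because $s\le p^{1/3}$. No test can thus distinguish the two hypotheses asymptotically, and (18) gives the bound. ∎

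## D Auxiliary Lemmas

We use two standard Gaussian facts.

**(G1)** If $N$ is an $n\times k$ standard normal matrix with $k\le n/100$, then $N^TN\succeq(n/2)I$ outside an event of probability $e^{-cn}$ (Davidson and Szarek, 2001, Theorem II.13).

**(G2)** If $\xi,\xi'$ are centered and jointly normal, with equal variances and correlation $q\in[0,1]$, then $\operatorname{Cov}\{F(\xi),F(\xi')\}\le q\operatorname{Var}F(\xi)$. This follows by expanding $F$ in Hermite polynomials.

**Lemma D.1.** *Let $s=o(n)$, and let $\mathbf e$ be any random vector independent of $V$. With absolute constants, for nonempty $A\subseteq[s]$ and $x>0$,*
$$\Pr\{|U_A(\mathbf e)|\ge x,\ \|\mathbf e^\perp\|^2\le4n\}\le2e^{-cnx^2}+Ce^{-cn},$$
$$\Pr\{\|\hat t(\mathbf e)\|^2>C(s+\log n)/n,\ \|\mathbf e\|^2\le4n\}\le C/n.$$
*The second bound also holds for $\hat t^{(1)}$.*

**Proof.** The case $\mathbf e=0$ is trivial. By rotation invariance of $V$ and homogeneity, the law of $\hat t(\mathbf e)/\|\mathbf e^\perp\|$ is the same for every fixed $\mathbf e\ne0$. We may therefore compute it with $\mathbf e$ standard normal. In that case, $\hat t(\mathbf e)\sim N(0,(V^TV)^{-1})$ given $V$. Outside an event of probability $Ce^{-cn}$, we have $V^TV\succeq(n/2)I$ and $\|\mathbf e^\perp\|^2\ge n/2$. Normal and chi-square tail bounds give both claims. The same argument applies to the first $n_1$ rows. ∎

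**Lemma D.2.** *For every $Z\subseteq[s]$ and every $F\ge0$, possibly depending on $V$,*
$$\mathbb E\Big\{\frac{M_Z[F](Y)}{M_Z[f_0](Y)}\ \Big|\ V\Big\}=\int F.$$

**Proof.** The function $M_Z[f_0]$ is positive and finite, and it is invariant under shifts by $V_{Z^c}t$. Substituting $y=\mathbf e+V_{Z^c}t$ gives
$$\iint\frac{F(y-V_{Z^c}t)f_0(y)}{M_Z[f_0](y)}\,dy\,dt=\int F(\mathbf e)\frac{\int f_0(\mathbf e+V_{Z^c}t)\,dt}{M_Z[f_0](\mathbf e)}\,d\mathbf e=\int F.\qquad∎$$

**Lemma D.3.** *Let $\eta\propto\gamma_uH$ be a density, where $1\le u\le2$ and $H(y)=1+\sum_kb_k\cos(z_ky)$. Suppose that $\sum|b_k|\le1/2$ and $\sum|b_k||z_k|^\beta\le C_0$. Then $\eta\in\mathcal H_\beta(R)$. Moreover, let $f=\eta*\gamma_{u'}$ for any $u'\ge0$, and let $\xi\sim N(0,v')$ with $v'\le c$. Then, for all $x$,*
$$\int\frac{f(y)^2}{f(y-x)}\,dy\le e^{Cx^2},\qquad\int\frac{\mathbb E f(y-\xi)^2}{(f*\gamma_{v'})(y)}\,dy\le1+Cv'.$$
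*The constants $R,c,C$ depend only on $\beta$ and $C_0$.*

**Proof.** The function $H$ takes values in $[1/2,3/2]$ and has bounded $\beta$-Hölder norm. Conditions (D2) and (D4) follow at once. Leibniz's rule gives $|\eta^{(k)}(x)|\le C(1+|x|)^k\eta(x)$ for $k\le k_1$, and
$$|\eta^{(k_1)}(x+y)-\eta^{(k_1)}(x)|\le C|y|^{\beta-k_1}\sup_{|z|\le|y|}(1+|x+z|)^{k_1+1}\gamma_u(x+z).$$
Since $|xz|\le x^2/16+4z^2$, the supremum is at most $C\eta(x)e^{x^2/15+5y^2}$. Thus (D1) holds with $L(x)=C\eta(x)e^{x^2/15}$. Condition (D3) follows, because $(2\beta+\upsilon)/\beta\le3$ and $\int e^{x^2/5}\gamma_u(x)\,dx\le C$.

Consider the first inequality with $f=\eta$. For $|x|\le1$, the Lipschitz property of $H$ gives $|\eta(y)/\eta(y-x)-1|\le C|x|e^{2|y|}$, so the integral is at most $1+Cx^2$. For $|x|>1$, comparison with $\gamma_u$ bounds it by $Ce^{x^2}$. Joint convexity of $(f,g)\mapsto\int f^2/g$ extends the inequality to convolutions.

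For the second inequality, let $\xi'$ be an independent copy of $\xi$. Jensen's inequality gives $1/(f*\gamma_{v'})(y)\le\mathbb E\{1/f(y-\xi')\}$. The integral is therefore at most $\mathbb E\,e^{C(\xi-\xi')^2}\le1+Cv'$. ∎

The next lemma shows that the deconvolved functions are densities, and that they oscillate little enough for the second moment argument of Lemma B.1.

**Lemma D.4.** *Uniformly in $-w-2\omega^{-2}\le u\le v_0$,*
$$1/2\le H_u\le3/2,\qquad|H_u(y)-H_u(y')|\le C|y-y'|+C\sqrt v.$$
*Furthermore, $\int\eta_1^2/h_{v_0}=1+o(a^2)$.*

**Proof.** Since $\omega^2v^2\to0$, we have $c_k(u)\le3\cdot2^{-k\beta_1}e^{4^kw/2}$ for $2^k\le\omega$. For $2^k=\omega$, this bound equals $3\rho r\le3\sqrt v$.

Now let $2\le2^k\le\omega/2$. Since $x^2/\log x$ increases for $x\ge2$, we have $(4^k/\omega^2)\log\omega\le\frac13\log2^k$. Also $e^{\omega^2w/2}=\rho r\omega^{\beta_1}\le\omega^{2(\beta_1-1)}$. Hence
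$$c_k(u)\le3\cdot2^{-k\beta_1+2k(\beta_1-1)/3}=3\cdot2^{-k(\beta_1+2)/3}.$$
As $\beta_1>1$, the terms with $2^k\le\omega/2$ sum to a function with bounded Lipschitz constant. This proves the oscillation bound. By dominated convergence, $\sup_u\sum_kc_k(u)\to\sum_k2^{-k\beta_1}<1$, which gives the bounds on $H_u$.

By (7), $\eta_1$ is given by the formula for $h_{v_0}$, with $c_0$ in place of $\bar c_n$ and with all $k\ge1$ included. The additional coefficients sum to at most
$$C\omega^{-\beta_1}e^{-\omega^2v_0}=Cae^{-\omega^2v_0/2}=o(a).$$
Both functions integrate to one, so $\|\eta_1/h_{v_0}-1\|_\infty=o(a)$. The last claim follows. ∎

**Lemma D.5.** *Under (P3), uniformly in $-w-\omega^{-2}\le u\le v_0$,*
$$\Pi_{\mathcal H}\big\{\eta\ge(1-1/n)h_u\text{ on }[-2\ell,2\ell]\big\}\ge\exp\{-\omega^{\kappa^*}n^{o(1)}\}.$$

**Proof.** Since $h_u\ge n^{-19}$ on $[-2\ell,2\ell]$, it suffices to have $\|\eta-h_u\|_\infty\le n^{-20}$. By Lemma D.4, $h_u=h_{u-\omega^{-2}}*\gamma_{\omega^{-2}}$ is a normal mixture. Its mixing density has mass $O(n^{-40})$ outside $[-3\ell,3\ell]$.

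We use Lemma 2 of Ghosal and van der Vaart (2007). It states that, for a probability measure $F$ on $[-x,x]$ and $0<\varepsilon<1/2$, there is a probability measure $F^*$ on $[-x,x]$ with at most $C(x/\sigma\vee1)\log(1/\varepsilon)$ atoms such that $\|(F-F^*)*\gamma_{\sigma^2}\|_\infty\le C\varepsilon/\sigma$. We apply it to the truncated and renormalized mixing density, with $\varepsilon=n^{-25}$ and $\sigma=1/\omega$. This gives a measure $F^*$ with $N\le C\ell\omega\log n\le\sqrt n$ atoms in $[-3\ell,3\ell]$ such that
$$\|F^**\gamma_{\omega^{-2}}-h_u\|_\infty\le n^{-24}.$$

Write $F\sim DP(\alpha)$ in stick-breaking form (Sethuraman, 1994). Write $F^*$ in the same form, with its last stick variable equal to one. Require the first $N$ stick variables and atoms of $F$ to be within $n^{-30}$ of those of $F^*$. Require also that $\omega^2<\sigma^{-2}<\omega^2(1+n^{-30})$. Then
$$\|F*\gamma_{\sigma^2}-F^**\gamma_{\omega^{-2}}\|_\infty\le C(N^2\omega+\omega^2)n^{-30}\le n^{-24}.$$
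Symmetrization does not increase the uniform distance to the even function $h_u$.

By (P3), each of the $2N$ independent requirements on $F$ has probability at least $\exp\{-(\log n)^{O(1)}\}$. The requirement on $\sigma$ has probability at least $n^{-O(1)}e^{-A_8\omega^\kappa}$. Multiplying these bounds proves the lemma. ∎
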